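# When trend filtering improves the linear part of a high-dimensional partial linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is regressed on many biomarkers and one nonlinear confounder, the linear coefficients are usually the target and the curve is a nuisance. Trend filtering estimates a heterogeneously smooth curve better than smoothing splines do. We determine when it also estimates the coefficients better. The answer depends on $\rho=L/(\sigma n^{k+1/2})$, where $L$ bounds the total variation of the $k$th derivative of the curve and $\sigma$ is the noise level. For bounded $\rho$, both methods attain the oracle rate $\sigma^2s\log(ep/s)/n$. Trend filtering keeps this rate until $\rho$ is of order $\sqrt n$, and no estimator keeps it beyond that order. In between, estimators that are linear in the responses lose a factor $\rho^{2/3}$, up to powers of $\log\rho$, and this exponent is sharp. For moderate sparsity, partial linear smoothing splines lose at least as much, however their two tuning parameters are chosen. Thus, under random design, linear methods can be polynomially suboptimal even for a single regression coefficient.

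## 1 Introduction

Metabolomic studies relate an outcome, such as dietary intake, to hundreds of measurements while adjusting for age or body size. The adjustment may need a flexible curve, but the scientific conclusions are drawn from the coefficients of the metabolites. A standard description is the partial linear model
$$y=\mathbf x'\boldsymbol\beta^0+g_0(z)+\varepsilon,$$
in which $\boldsymbol\beta^0\in\mathbb R^p$ has at most $s$ nonzero entries and $z\in[0,1]$.

Müller and van de Geer (2015) and Yu, Levine and Cheng (2019) fitted this model with a LASSO penalty and a smoothing spline (PLSS), for $g_0$ in a Sobolev class. Lee, Loftfield, Hong and Weng (2024) replaced the spline by trend filtering (PLTF) and required only $\mathrm{TV}(g_0^{(k)})\le L$. Over this class, trend filtering estimates the curve at a rate that no linear smoother attains (Donoho and Johnstone, 1998; Tibshirani, 2014). Lee et al. expected the gain to carry over to $\boldsymbol\beta^0$, and their simulations show an advantage that widens with the signal-to-noise ratio. Their bound for $\boldsymbol\beta^0$, however, has the same order $(s\log p)/n$ as the earlier ones, with a constant depending on $\sigma$ and $L$. It leaves open whether local adaptivity is ever needed for the linear part.

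Existing theory suggests that it is not. Undersmoothing reduces the bias of partial splines (Rice, 1986), and differencing removes the curve without estimating it (Wang, Brown and Cai, 2011; Han, Ren and Zhu, 2017). Moreover, once the design is fixed, an unrestricted coefficient is a linear functional on a convex class. Affine estimators are then minimax up to a small constant (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020).

We show that under random design local adaptivity is needed, and we identify when. As DeVore et al. (2025) did for function estimation, we track the noise level explicitly, through
$$\rho=\frac{L}{\sigma n^{k+1/2}}.$$
The table gives the factor by which the squared error exceeds the oracle rate. It omits logarithms, and the exact ranges and losses are in Section 2.3.

| | $\rho\lesssim1$ | $1\lesssim\rho\le c\sqrt n$ | $\rho\gtrsim\sqrt n$ |
|---|---|---|---|
| Best estimator | $1$ | $1$ | $\rho/\sqrt n$ |
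| PLTF | $1$ | $1$ | not determined |
| Best method based on a linear smoother | $1$ | $\rho^{2/3}$ | $\rho^{2/3}$ |

The gap reaches $n^{1/3}$, even when $p=1$. This does not contradict Donoho's theorem, in which the least favorable curve may depend on the realized design. Here, as in Lee et al., the curve is fixed before the covariates are drawn.

Several earlier ideas enter the proofs. Gannaz (2007) observed that an $\ell_1$ penalty on wavelet coefficients turns partial linear least squares into Huber regression. D'Orsi et al. (2021) analyzed the Huber LASSO under outliers that are independent of the design. The trend filtering loss does not separate in this way, and we obtain its curvature from its degrees of freedom. Our lower bound uses the stability of the Cauchy distribution, in the manner of Indyk's (2006) $\ell_1$ sketch. Near ties in a random design were exploited for variance estimation by Shen, Gao, Witten and Han (2020).

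Section 2 presents the methods and results, and Section 3 discusses what remains open. All proofs are in the appendices.

### 1.1 Notations

Put
$$m=s\log(ep/s),\qquad \omega=Ln^{-(k+1)}=\sigma\rho/\sqrt n .$$
For $\mathbf v\in\mathbb R^p$, let $\|\mathbf v\|_*=\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt s$, and let $\|\mathbf v\|_{(s)}$ be the Euclidean norm of its $s$ largest entries in absolute value. For $\mathbf r\in\mathbb R^n$, write $\|\mathbf r\|_n^2=\|\mathbf r\|_2^2/n$. Functions act on vectors entrywise, $\mathbf e_i$ is a coordinate vector, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The Huber function $H_\tau(t)$ equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise.

We fix $\delta\in(0,1)$. Positive constants $c,C$ may change between occurrences. They depend only on $\delta$, $k$ and the constants in Conditions 1–3, and never on $n,p,s,\sigma$ or $L$.

## 2 Local adaptivity and the linear part

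### 2.1 Problem setting and the methods

We observe $n$ independent copies of $(y,\mathbf x,z)$, collected in $(\mathbf y,\mathbf X,\mathbf z)$, and write $\boldsymbol\eta=g_0(\mathbf z)+\boldsymbol\varepsilon$. For an integer $k\ge0$, the class $\mathcal V_k(L)$ consists of the functions
$$g(t)=P(t)+\frac1{k!}\int(t-v)_+^k\,d\mu(v),\qquad \deg P\le k,\quad|\mu|([0,1])\le L,$$
where $\mu$ is a signed measure on $[0,1]$ and $(t-v)_+^0=\mathbb 1\{t>v\}$. This is the usual class $\mathrm{TV}(g^{(k)})\le L$.

The PLTF estimator $\hat{\boldsymbol\beta}^{\rm TF}$ is the first component of any minimizer of
$$\tfrac12\|\mathbf y-\mathbf X\boldsymbol\beta-\boldsymbol\theta\|_n^2+\lambda\|\boldsymbol\beta\|_1+\gamma\|D\boldsymbol\theta\|_1. \tag{1}$$
Here $D$ is the difference operator of order $k+1$. Its $i$th row is $k!\,(z_{(i+k+1)}-z_{(i)})$ times the divided difference at the ordered points $z_{(i)},\dots,z_{(i+k+1)}$.

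The PLSS estimator $\hat{\boldsymbol\beta}^{\rm SS}$ of order $\kappa$, with $1\le\kappa<n$, is obtained in the same way from
$$\tfrac12\|\mathbf y-\mathbf X\boldsymbol\beta-g(\mathbf z)\|_n^2+\lambda\|\boldsymbol\beta\|_1+\gamma\int_0^1(g^{(\kappa)})^2. \tag{2}$$
Minimizing (2) over $g$ leaves a criterion of the form
$$\frac1{2n}(\mathbf y-\mathbf X\boldsymbol\beta)'\mathbf W(\mathbf y-\mathbf X\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1, \tag{3}$$
where $\mathbf W\neq0$ is positive semidefinite and depends on the data only through $\mathbf z$. Form (3) also covers kernel ridge regression, series estimators and pairwise differencing. With $\mathbf W=(\mathbf I-\mathbf S)'(\mathbf I-\mathbf S)$, it covers partialling out by any linear smoother $\mathbf S$ (Speckman, 1988).

### 2.2 Degrees of freedom

The number of nonzero entries of $D\hat{\boldsymbol\theta}$, plus $k+1$, estimates the degrees of freedom of trend filtering (Tibshirani and Taylor, 2012). We need the complementary count, because each zero entry supplies one local contrast that carries information about $\boldsymbol\beta^0$.

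**Proposition 2.1.** *Fix distinct points $z_1,\dots,z_n\in[0,1]$. Let $g_0\in\mathcal V_k(L)$ and $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Let $\hat{\boldsymbol\theta}$ minimize $\frac12\|\boldsymbol\eta-\boldsymbol\theta\|_n^2+\gamma\|D\boldsymbol\theta\|_1$ with $\gamma=\sigma n^{-(k+1)}$. There are constants $c_0,c,C$ depending only on $k$ such that, if $\rho\le c_0\sqrt n$, then with probability at least $1-C/n$,*
$$\#\{i:(D\hat{\boldsymbol\theta})_i=0\}\ge cn,\qquad\|\boldsymbol\eta-\hat{\boldsymbol\theta}\|_2^2\le4n\sigma^2 .$$

The proof is in Appendix A.

### 2.3 Theoretical properties

Let $\mathbf h(z)=\mathbb E(\mathbf x\mid z)$ and $\tilde{\mathbf x}=\mathbf x-\mathbf h(z)$. The following conditions are assumed in all four theorems.

**Condition 1.** The density of $z$ on $[0,1]$ lies between two positive constants $\ell_z$ and $L_z$.

**Condition 2.** Almost surely, conditionally on $z$, each $\tilde x_j$ has sub-Gaussian norm at most $K_x$, and $\mathbb E(|\tilde{\mathbf x}'\mathbf v|\mid z)\ge\ell_x\|\mathbf v\|_2$ for all $\mathbf v$, where $\ell_x>0$.

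**Condition 3.** Each $h_j$ belongs to $\mathcal V_k(L_h)$.

**Condition 4.** The error $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(\mathbf x,z)$, and $\sigma>0$.

Condition 3 is that of Lee et al. Conditions 1, 2 and 4 strengthen their assumptions on the density, covariates and noise. We do not need their scaling $s^2\log p=o(n)$ or their eigenvalue bound on $\mathbb E\,\mathbf h\mathbf h'$. Upper bounds hold for every $s$-sparse $\boldsymbol\beta^0$ and every $g_0\in\mathcal V_k(L)$. Lower bounds are proved under the *Gaussian design*, in which $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_p)$ is independent of $z$.

We begin with trend filtering.

**Theorem 2.1.** *Take $\gamma=\sigma n^{-(k+1)}$ and $\lambda=c_1\sigma\sqrt{\log(ep/s)/n}$, with $c_1$ a suitably large constant. If $n\ge Cm$ and $\rho\le c_0\sqrt n$, then with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\beta}^{\rm TF}-\boldsymbol\beta^0\|_*^2\le C\,\frac{\sigma^2m}{n}.$$

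Neither the tuning nor the bound involves $L$. The total variation may be as large as $c_0\sigma n^{k+1}$ at no cost in rate. Smoothing splines have the same property over a shorter range.

**Theorem 2.2.** *Take $\kappa=k+1$, $\gamma=n^{-(2k+2)}$ and $\lambda=c_1\sigma(1+\rho)\sqrt{\log(ep/s)/n}$, with $c_1$ a suitably large constant. If $n\ge Cm$, then with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\beta}^{\rm SS}-\boldsymbol\beta^0\|_*^2\le C(1+\rho)^2\,\frac{\sigma^2m}{n}.$$
*If $g_0$ lies in the Sobolev ball $\int_0^1(g_0^{(k+1)})^2\le L^2$, then $\rho$ may be replaced by $\rho/\sqrt n$ in both $\lambda$ and the bound.*

For fixed $\sigma$ and $L$ we have $\rho\to0$. In that regime an undersmoothed spline attains the oracle rate over all of $\mathcal V_k(L)$, so trend filtering cannot improve the rate. The next theorem shows that this changes once $\rho$ diverges.

**Theorem 2.3.** *Let $1\le\rho\le n^{3/2}$.*

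*(i) Under the Gaussian design with $p=s$, let $\hat{\boldsymbol\beta}=\mathbf A\mathbf y+\mathbf a_0$, where $\mathbf A$ and $\mathbf a_0$ are arbitrary functions of $(\mathbf X,\mathbf z)$. There are $\boldsymbol\beta^0$ and $g_0\in\mathcal V_k(L)$ for which, with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_2^2\ge c\,\frac{\sigma^2s}{n}\,\frac{\rho^{2/3}}{\log^{k+3}(e\rho)}.$$

*(ii) Under the Gaussian design, suppose $p\ge2s$, $m\ge C\log n$ and $n\ge Cm$. For each order $\kappa$, there are an $s$-sparse $\boldsymbol\beta^0$ and $g_0\in\mathcal V_k(L)$ for which, with probability at least $1-\delta$,*
$$\inf_{\lambda\ge0,\ \gamma>0}\|\hat{\boldsymbol\beta}^{\rm SS}-\boldsymbol\beta^0\|_*^2\ge c\,\frac{\sigma^2m}{n}\min\Big\{\frac{\rho^{2/3}}{\log^{k+6}(e\rho)},\ \frac n{m^2}\Big\}.$$
*The same holds for (3) with any given $\mathbf W=\mathbf W(\mathbf z)$, the infimum being over $\lambda$.*

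*(iii) If $\rho\le c(n/m)^{3/2}$, there is a choice of $\mathbf W$ and $\lambda$ in (3) for which $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_*^2\le C\rho^{2/3}\sigma^2m/n$ with probability at least $1-\delta$. When $p=s$ one may take $\lambda=0$, which gives a linear estimator.*

Part (i) concerns estimators that are told the support. Together with (iii), it determines their minimax rate up to powers of $\log(e\rho)$.

In (ii), the infimum is inside the probability. The bound therefore covers cross-validation, and even tuning by an oracle who knows $\boldsymbol\beta^0$. When $p\ge2s$ and $C\log n\le m=o(\sqrt n)$, Theorems 2.2 and 2.3 show that PLSS attains the oracle rate in $\|\cdot\|_*$ over $\mathcal V_k(L)$ **if and only if $\rho=O(1)$**. For a fit that selects $O(s)$ variables, this loss is equivalent to the Euclidean one.

The last theorem shows that the range in Theorem 2.1 has the largest possible order.

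**Theorem 2.4.** *Let $\bar\rho=\max(1,\rho/\sqrt n)$ and $n\ge Cm$.*

*(i) Under the Gaussian design, for every estimator there are an $s$-sparse $\boldsymbol\beta^0$ and a function $g_0$ in the Sobolev ball of Theorem 2.2, hence in $\mathcal V_k(L)$, for which, with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_2^2\ge c\,\frac{\sigma^2m}{n}\,\frac{\bar\rho}{\log^k(e\bar\rho)}.$$

*(ii) If $\bar\rho\le cn/m$, the convex program (4) below achieves $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_*^2\le C\bar\rho\,\sigma^2m/n$ with probability at least $1-\delta$.*

On the Sobolev ball, therefore, PLSS and PLTF both keep the oracle rate as long as any method can, up to a constant in the range. A difference in rate there would have to occur beyond $\rho\asymp\sqrt n$. Within the oracle range, a gap requires both heterogeneous smoothness and low noise. This agrees qualitatively with the simulations of Lee et al.

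### 2.4 Estimators built on near ties

Divide $[0,1]$ into $n$ cells of equal length and fix $u\in(0,1]$. Select a cell if it contains exactly $k+2$ design points, two of which are within $u/n$ of each other. For a selected cell $b$, let $\mathbf q_b\in\mathbb R^n$ be the coefficient vector of the divided difference at its points, scaled to unit length.

Theorem 2.3(iii) uses $u=\rho^{-2/3}$ and $\mathbf W=\sum_b\mathbf q_b\mathbf q_b'$. Theorem 2.4(ii) uses $u=1/\bar\rho$ and minimizes
$$\frac1n\sum_bH_\tau\big(\mathbf q_b'(\mathbf y-\mathbf X\boldsymbol\beta)\big)+\lambda\|\boldsymbol\beta\|_1,\qquad\tau=C\sigma. \tag{4}$$
In both cases $\lambda=c_1\sigma\sqrt{u\log(ep/s)/n}$.

The first construction explains the exponent $2/3$. About $nu$ cells are selected, so the variance per coordinate is of order $\sigma^2/(nu)$. The curve contributes a squared error of order $\omega^2u^2$. The two are equal at $u=\rho^{-2/3}$.

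## 3 Discussion

The oracle rate for the linear part has two thresholds: $\sigma\asymp Ln^{-(k+1/2)}$ for linear smoothing, and $\sigma\asymp Ln^{-(k+1)}$ for arbitrary estimators. Trend filtering reaches the second. The tuning that achieves this undersmooths, so the curve should be refitted if it is also of interest.

Several points are not settled here. We have not determined the exact logarithmic factors, or the rate of PLTF itself when $\rho\gg\sqrt n$. Theorem 2.3(ii) does not bound the Euclidean error of fits that select many more than $s$ variables, and we do not know whether its term $n/m^2$ can be removed. Our tuning uses $\sigma$ and $s$, and outside Theorem 2.1 it also uses $L$. Data-driven versions, non-Gaussian errors and a numerical study are left for future work.

## Appendix A Proof of Proposition 2.1

We first record some facts used throughout. A *window* is a set of $k+2$ consecutive design points $t_0<\dots<t_{k+1}$. Let $l$ be its width and $l_{\min}$ its smallest gap. Its divided difference has coefficients $\prod_{b\ne a}(t_a-t_b)^{-1}$, so the coefficient vector has norm at least $1/(l_{\min}l^k)$. The *contrast* $\mathbf q$ is this vector scaled to unit length, with either sign.

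By Theorem D.1, a function $f$ with representing measure $\mu$ satisfies
$$|\mathbf q'f(\mathbf z)|\le l_{\min}l^{k-1}|\mu|([t_0,t_{k+1}])\le l^k|\mu|([t_0,t_{k+1}]). \tag{5}$$
The row $D_i$ is a multiple of the contrast of the $i$th window, and
$$\|D_i\|_2\ge l_i^{-k},\qquad\|Df(\mathbf z)\|_1\le|\mu|([0,1]). \tag{6}$$
The widths sum to at most $k+1$, and windows whose indices agree modulo $k+2$ are disjoint. This gives a selection rule.

**(W)** *Any collection of at least $an$ windows contains at least $an/(2k+4)$ disjoint windows of width at most $2(k+1)/(an)$.*

Put $\Gamma=n\gamma=\sigma n^{-k}$, so that $\Gamma L\le c_0n\sigma^2$. By duality,
$$\mathcal L(\mathbf r):=\min_{\boldsymbol\theta}\Big\{\tfrac12\|\mathbf r-\boldsymbol\theta\|_2^2+\Gamma\|D\boldsymbol\theta\|_1\Big\}=\max_{\|\boldsymbol\alpha\|_\infty\le\Gamma}\Big\{\boldsymbol\alpha'D\mathbf r-\tfrac12\|D'\boldsymbol\alpha\|_2^2\Big\}. \tag{7}$$
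The gradient $\boldsymbol\psi(\mathbf r)=\mathbf r-\hat{\boldsymbol\theta}(\mathbf r)=D'\hat{\boldsymbol\alpha}(\mathbf r)$ is a projection onto a convex set, so it is 1-Lipschitz. Write $\boldsymbol\psi=\boldsymbol\psi(\boldsymbol\eta)$. Taking $\boldsymbol\theta=g_0(\mathbf z)$ in (7) gives
$$\|\boldsymbol\psi\|_2^2\le2\mathcal L(\boldsymbol\eta)\le\|\boldsymbol\varepsilon\|_2^2+2\Gamma L .$$
For $c_0\le1$, this proves the second assertion.

For the first, we may assume $n\ge2k+2$. By (W) and (6), there are $cn$ disjoint windows with $\Gamma\|D_i\|_2\ge c\sigma$. Restricting $\boldsymbol\alpha$ in (7) to these rows gives $\mathcal L(\boldsymbol\varepsilon)\ge\sum_bH_{c\sigma}(\mathbf q_b'\boldsymbol\varepsilon)$. The variables $\mathbf q_b'\boldsymbol\varepsilon$ are independent $\mathcal N(0,\sigma^2)$. Hence $\mathcal L(\boldsymbol\varepsilon)\ge c_2n\sigma^2$ with probability at least $1-C/n$, for some $c_2=c_2(k)\le1$.

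Set $c_0=c_2/4$. On this event, convexity and (6) give
$$\boldsymbol\psi'\boldsymbol\varepsilon\ge\mathcal L(\boldsymbol\eta)-\mathcal L(g_0(\mathbf z))\ge\mathcal L(\boldsymbol\varepsilon)-2\Gamma L\ge c_2n\sigma^2/2 .$$
Theorem D.2 gives $\mathbb E(\boldsymbol\psi'\boldsymbol\varepsilon-\sigma^2\operatorname{div}\boldsymbol\psi)^2\le4n\sigma^4$. Therefore $\operatorname{div}\boldsymbol\psi\ge c_2n/4$ with probability at least $1-C/n$.

Finally, if $(D\hat{\boldsymbol\theta})_i\ne0$, then by continuity $\hat\alpha_i=\Gamma\operatorname{sign}(D\hat{\boldsymbol\theta})_i$ is constant near $\boldsymbol\eta$. The range of the Jacobian of $\boldsymbol\psi$ thus lies in the span of the rows with $(D\hat{\boldsymbol\theta})_i=0$. Its operator norm is at most one, so its trace is at most the number of those rows. ∎

## Appendix B Proofs of the upper bounds

### B.1 Roadmap of the proofs

Each estimator minimizes a convex loss of $\mathbf y-\mathbf X\boldsymbol\beta$ plus an $\ell_1$ penalty. Lemma B.1 reduces its analysis to two properties of the loss at $\boldsymbol\eta$. It combines the small-ball method (Mendelson, 2015) with LASSO tuning at the level $\log(ep/s)$ (Bellec, Lecué and Tsybakov, 2018). Lemma B.2 controls the selected cells.

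In Appendices B and C, the total failure probability is an absolute multiple of $\delta$, and we rename $\delta$ at the end.

### B.2 Important lemmas

For any $\mathbf w,\mathbf v\in\mathbb R^p$, we have $|\mathbf w'\mathbf v|\le\|\mathbf w\|_{(s)}\|\mathbf v\|_*$. If $\mathbf w$ is random with $\max_j\|w_j\|_{\psi_2}\le K$, then
$$\mathbb E\|\mathbf w\|_{(s)}^2\le K^2m. \tag{8}$$
Indeed, $\exp\{\|\mathbf w\|_{(s)}^2/(sK^2)\}\le s^{-1}\sum_j\exp(w_j^2/K^2)$, and Jensen's inequality applies. Below, $\mathbf X=\tilde{\mathbf X}+\mathbf h(\mathbf z)$.

**Lemma B.1.** *Condition on $(\mathbf z,\boldsymbol\varepsilon)$. Let $\mathcal L$ be convex and differentiable, and let $\mathbf q_1,\dots,\mathbf q_M$ be contrasts of disjoint windows, all determined by $(\mathbf z,\boldsymbol\varepsilon)$. Put $\boldsymbol\psi=\nabla\mathcal L(\boldsymbol\eta)$. Suppose that for some $\tau>0$:*

*(a) $\mathcal L(\boldsymbol\eta+\mathbf v)-\mathcal L(\boldsymbol\eta)-\boldsymbol\psi'\mathbf v\ge c\sum_bH_\tau((\mathbf q_b'\mathbf v)_+)$ for all $\mathbf v\in\mathbb R^n$;*

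*(b) $\|\boldsymbol\psi\|_2\le C\tau\sqrt M$ and $\|\mathbf h(\mathbf z)'\boldsymbol\psi\|_{(s)}\le C\tau\sqrt{Mm}$.*

*Let $\lambda_0=c_1\tau\sqrt{Mm/s}$ with $c_1$ suitably large, and let $M\ge Cm$. With conditional probability at least $1-\delta$, every minimizer of $\mathcal L(\mathbf y-\mathbf X\boldsymbol\beta)+\lambda_0\|\boldsymbol\beta\|_1$ satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|_*^2\le C\tau^2m/M$. If $p=s$, the same holds with $\lambda_0=0$.*

*Proof.* Put $\boldsymbol\Delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^0$ and $\mathbf w=\mathbf X'\boldsymbol\psi$. The entries of $\tilde{\mathbf X}'\boldsymbol\psi$ have sub-Gaussian norm at most $C\|\boldsymbol\psi\|_2$. By (b), (8) and Markov's inequality, with probability at least $1-\delta$,
$$\|\mathbf w\|_{(s)}\le C\tau\sqrt{Mm}\le\lambda_0\sqrt s/2 .$$
Optimality and sparsity then give
$$R:=\mathcal L(\boldsymbol\eta-\mathbf X\boldsymbol\Delta)-\mathcal L(\boldsymbol\eta)+\mathbf w'\boldsymbol\Delta\le\mathbf w'\boldsymbol\Delta+\lambda_0\big(2\sqrt s\|\boldsymbol\Delta\|_2-\|\boldsymbol\Delta\|_1\big)\le\frac{\lambda_0}2\big(5\sqrt s\|\boldsymbol\Delta\|_2-\|\boldsymbol\Delta\|_1\big).$$
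Since $R\ge0$,
$$\|\boldsymbol\Delta\|_*\le6\|\boldsymbol\Delta\|_2,\qquad R\le C\tau\sqrt{Mm}\,\|\boldsymbol\Delta\|_2. \tag{9}$$
If $p=s$ and $\lambda_0=0$, then (9) follows directly from $R\le\mathbf w'\boldsymbol\Delta$.

The vectors $\mathbf Z_b=-\tilde{\mathbf X}'\mathbf q_b$ are independent and centered. Some entry of $\mathbf q_b$ has size at least $(k+2)^{-1/2}$. Condition 2 and Jensen's inequality therefore give $\mathbb E(\mathbf Z_b'\mathbf v)_+=\frac12\mathbb E|\mathbf Z_b'\mathbf v|\ge c\|\mathbf v\|_2$. By symmetrization, contraction and (8),
$$\mathbb E\sup_{\|\mathbf v\|_*\le1}\Big|\frac1M\sum_b\big\{(\mathbf Z_b'\mathbf v)_+-\mathbb E(\mathbf Z_b'\mathbf v)_+\big\}\Big|\le C\sqrt{m/M}.$$
Also, (5) gives $\sum_b|\mathbf q_b'\mathbf h(\mathbf z)\mathbf v|\le L_h\|\mathbf v\|_1\le L_h\sqrt s\|\mathbf v\|_*$.

Use (9) and $M\ge Cm$. Outside a further event of probability $\delta$, we obtain $M^{-1}\sum_b(-\mathbf q_b'\mathbf X\boldsymbol\Delta)_+\ge c\|\boldsymbol\Delta\|_2$. By (a) and the convexity of $H_\tau$,
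$$R\ge cMH_\tau(c\|\boldsymbol\Delta\|_2)\ge cM\|\boldsymbol\Delta\|_2\min(\|\boldsymbol\Delta\|_2,\tau).$$
Comparison with (9) yields $\min(\|\boldsymbol\Delta\|_2,\tau)\le C\tau\sqrt{m/M}<\tau$, which proves the lemma. ∎

**Lemma B.2.** *If $nu\ge C$, then with probability at least $1-\delta$ the number of cells selected in Section 2.4 lies between $cnu$ and $Cnu$, and*
$$\sum_b|\mathbf q_b'g_0(\mathbf z)|\le C\omega nu^2,\qquad\sum_b(\mathbf q_b'\boldsymbol\varepsilon)^2\le C\sigma^2nu .$$

*Proof.* The number of cells holding exactly $k+2$ points has mean at least $cn$. Moving one point changes it by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. Given the cell of every point, these cells are selected independently, with probabilities between $cu$ and $Cu$. Two applications of Chebyshev's inequality give the count.

For $k\ge1$, (5) bounds a selected contrast of $g_0$ by $un^{-k}$ times the $|\mu|$-mass of its cell. Each cell is selected with probability at most $Cu$.

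For $k=0$, (5) bounds the contrast by the mass between the two points. A fixed location lies between a selected pair with probability at most $n^2(2L_zu/n)^2$.

In both cases, the first sum has mean at most $Cu^2n^{-k}L=C\omega nu^2$. The second has mean at most $C\sigma^2nu$. Markov's inequality finishes the proof. ∎

### B.3 Completion of the proofs

Discarding contrasts preserves (a), so $M$ may be taken deterministic below. Throughout, $\lambda_0=n\lambda$.

*Proof of Theorem 2.1.* Use the loss (7). Proposition 2.1, (W) and (6) provide $M\asymp n$ disjoint windows on which $(D\hat{\boldsymbol\theta})_i=0$ and $\Gamma\|D_i\|_2\ge\tau:=c\sigma$.

For each of these rows, choose a sign $\varsigma_i$ with $\varsigma_i\hat\alpha_i\le0$, and orient the contrast as $\mathbf q_i=\varsigma_iD_i'/\|D_i\|_2$. Adding $\varsigma_it_i/\|D_i\|_2$ to $\hat\alpha_i$ keeps the dual vector feasible for all $t_i\in[0,\tau]$. Insert this vector in (7). Since $\mathbf q_i'(\boldsymbol\eta-\boldsymbol\psi)=\mathbf q_i'\hat{\boldsymbol\theta}=0$ and the contrasts are orthonormal,
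$$\mathcal L(\boldsymbol\eta+\mathbf v)\ge\mathcal L(\boldsymbol\eta)+\boldsymbol\psi'\mathbf v+\sum_i\big(t_i\,\mathbf q_i'\mathbf v-t_i^2/2\big).$$
Maximizing over the $t_i$ gives (a).

Property (b) follows from Proposition 2.1 and the bound $|\boldsymbol\psi'h_j(\mathbf z)|\le\Gamma\|Dh_j(\mathbf z)\|_1\le\sigma L_h$. Now apply Lemma B.1. ∎

*Proof of Theorem 2.2.* The loss is the positive semidefinite quadratic form
$$\mathcal L(\mathbf r)=\min_f\Big\{\tfrac12\|\mathbf r-f(\mathbf z)\|_2^2+n^{-(2k+1)}\int_0^1(f^{(k+1)})^2\Big\},$$
so the left side of (a) equals $\mathcal L(\mathbf v)$. By (W), take $M\asymp n$ disjoint windows of width at most $C/n$. By (5) and the Cauchy–Schwarz inequality, $\sum_b(\mathbf q_b'f(\mathbf z))^2\le Cn^{-(2k+1)}\int(f^{(k+1)})^2$. Hence $\mathcal L(\mathbf v)\ge c\sum_b(\mathbf q_b'\mathbf v)^2$, and (a) holds for every $\tau$.

For (b), let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The trial function $(t-v)_+^k\chi(n(t-v))$ shows that
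$$\mathcal L\big((\mathbf z-v)_+^k\big)\le Cn^{-2k}(1+N_v),$$
where $N_v$ counts the design points in $[v,v+1/n]$. This count is binomial with bounded mean, so $\|\sqrt{1+N_v}\|_{\psi_2}\le C$.

The seminorm $\sqrt{\mathcal L}$ vanishes on polynomials of degree at most $k$. Integrating against $|\mu|$ therefore gives
$$\big\|\sqrt{\mathcal L(f(\mathbf z))}\big\|_{\psi_2}\le Cn^{-k}|\mu|([0,1]).$$
Apply this to $g_0$ and, using (8), to the $h_j$. With probability at least $1-\delta$, we have $\mathcal L(\boldsymbol\eta)\le Cn\sigma^2(1+\rho)^2$, and the vector with entries $\sqrt{\mathcal L(h_j(\mathbf z))}$ has $\|\cdot\|_{(s)}$ norm at most $C\sqrt m$.

Since $\|\boldsymbol\psi\|_2^2\le2\mathcal L(\boldsymbol\eta)$ and $|\boldsymbol\psi'h_j(\mathbf z)|^2\le4\mathcal L(\boldsymbol\eta)\mathcal L(h_j(\mathbf z))$, property (b) holds with $\tau=\sigma(1+\rho)$. On the Sobolev ball, the trial function $g_0$ gives $\mathcal L(g_0(\mathbf z))\le\sigma^2\rho^2$, so $\tau=\sigma(1+\rho/\sqrt n)$ suffices. Apply Lemma B.1. ∎

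*Proof of Theorem 2.3(iii).* Take $\mathcal L(\mathbf r)=\frac12\sum_b(\mathbf q_b'\mathbf r)^2$, $\tau=\sigma$ and $M\asymp nu$. Property (a) is immediate. Since $u=\rho^{-2/3}$,
$$\omega u=\sigma/\sqrt{nu}. \tag{10}$$
Lemma B.2 then gives $\|\boldsymbol\psi\|_2\le C\sigma\sqrt{nu}$, and (5) gives $|\boldsymbol\psi'h_j(\mathbf z)|\le L_h\|\boldsymbol\psi\|_2$. Lemma B.1 yields the bound $C\sigma^2m/(nu)$. ∎

*Proof of Theorem 2.4(ii).* Now $\omega u\le\sigma$. By Lemma B.2, the average of $|\mathbf q_b'\boldsymbol\eta|$ over the selected cells is at most $C_1\sigma$. Take $\tau=4C_1\sigma$, so that $|\mathbf q_b'\boldsymbol\eta|\le\tau/2$ for at least half of the cells.

For these cells, $H_\tau''=1$ within distance $\tau/2$ of $\mathbf q_b'\boldsymbol\eta$. This gives (a) with parameter $\tau/2$ and $M\asymp nu$. Since $|H_\tau'|\le\tau$, we also have $\|\boldsymbol\psi\|_2\le C\tau\sqrt{nu}$ and $|\boldsymbol\psi'h_j(\mathbf z)|\le\tau L_h$. Apply Lemma B.1. ∎

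## Appendix C Proofs of the lower bounds

### C.1 Roadmap of the proofs

Lemma C.1 shows that few design points have very close neighbors. Lemma C.2 constructs a random spline whose image is large under any linear map that gives substantial weight to the other points. A linear method must therefore either rely on few observations or suffer from the curve. Theorem 2.4(i) uses a Gaussian process instead.

In each proof we bound a probability averaged over a prior and discard the prior mass outside the function class. The bound then holds for some fixed parameter.

### C.2 Important lemmas

Let $d_{i1}\le d_{i2}\le\cdots$ be the ordered values of $\min(1,n|z_i-z_j|)$, $j\ne i$. Define
$$V_i=d_{i1}\cdots d_{i,k+1},\qquad U_i=V_i\,d_{i,k+2}^{1/2}.$$
Let $F$ be the distribution function of a product of $k+1$ independent uniform variables on $[0,1]$. It is concave on $[0,\infty)$, and for $0<u\le1$,
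$$u\le F(u)=u\sum_{j=0}^k\frac{\log^j(1/u)}{j!}\le u\Lambda^k,\qquad\Lambda:=\log(e/u).$$

**Lemma C.1.** *For all $u>0$, $\ \mathbb P(V_i\le u)\le\mathbb P(U_i\le u)\le CF(u)$.*

*Proof.* We may assume $u<1$. Let $l$ be the number of other points within $1/n$ of $z_i$, capped at $k+2$. There are at most $n^l$ ordered choices of these nearest neighbors. Given $z_i$, their scaled distances are independent, with densities at most $2L_z/n$.

Each $l\in\{1,\dots,k+1\}$ therefore contributes at most $(2L_z)^lF(u)$. The case $l=k+2$ contributes at most $C\int_0^1F(u/\sqrt a)\,da$, which is at most $2CF(u)$ by concavity. ∎

**Lemma C.2.** *Fix $u\in(0,1]$ and put $J=\lceil C_1u^{-3}\rceil$. Let $T_1,\dots,T_J$ be uniform on $[-1,2]$ and $\xi_1,\dots,\xi_J$ standard Cauchy, all independent. Define*
$$g(t)=\frac{L}{C_2J\Lambda\,k!}\sum_{a=1}^J\xi_a(t-T_a)_+^k .$$
*For suitable constants $C_1,C_2$, the following hold.*

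*(i) With probability at least $1-\delta$, $g\in\mathcal V_k(L)$ and $|g|\le2^kL$ on $[0,1]$.*

*(ii) Fix distinct design points, a matrix $\mathbf A$ with $n$ columns, and a vector $\mathbf v$. Let $0\le b_i\le\min(1,\|\mathbf A\mathbf e_i\|_2)$, with $b_i=0$ whenever $V_i\le u$. If $B:=\sum_ib_i\ge nu$, then for all $t>0$,*
$$\mathbb P\Big(\|\mathbf Ag(\mathbf z)+\mathbf v\|_2\le t\,\frac{\omega uB}{\Lambda}\Big)\le Ct+\delta u .$$

*Proof.* Truncate the $\xi_a$ at $2J/\delta$ and apply Markov's inequality. With probability at least $1-\delta$, this gives $\sum_a|\xi_a|\le CJ\log(eJ)\le C_2J\Lambda$, which proves (i). For (ii), put $\Phi(t)=\mathbf A(\mathbf z-t)_+^k$.

*Step 1: $\Phi$ is large near each design point that $\mathbf A$ uses.* Fix $i$, and let $r=d_{i,k+1}/n$ and $I_i=(z_i-r,z_i+r)$. This interval contains at most $k$ other design points. Hence
$$P(t)=r^k\prod_{j\ne i:\ z_j\in I_i}\frac{t-z_j}{r}$$
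has degree at most $k$, and $|P(z_i)|=n^{-k}V_i/d_{i,k+1}$.

Each half of $I_i$ contains an open interval of length $r/(k+1)$ that is free of design points. Cut each of these two intervals into $2k+1$ equal pieces and keep the odd-numbered ones. Choose arbitrary points $t_0,\dots,t_k$ from the kept pieces on the left, and $t_0',\dots,t_k'$ from those on the right, one from each piece.

The points in each group are $cr$-separated. Rescaling to $r=1$ and inverting a Vandermonde matrix gives
$$P(t)=\sum_a\alpha_a(t-t_a)^k=\sum_a\alpha_a'(t-t_a')^k,\qquad|\alpha_a|,|\alpha_a'|\le C .$$
The function $\sum_a\alpha_a(t-t_a)_+^k-\sum_a\alpha_a'(t-t_a')_+^k$ equals $P$ between the two empty intervals, and it vanishes beyond them on either side. Its vector of values at the design points is therefore $P(z_i)\mathbf e_i$.

Applying $\mathbf A$, we find $\|\Phi\|_2\ge c|P(z_i)|\,\|\mathbf A\mathbf e_i\|_2$ at one of the chosen points. Since the choice was arbitrary, this inequality holds on the whole of at least one piece $E_i\subset I_i$. Thus $E_i$ has length $c\,d_{i,k+1}/n$, and on it
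$$\|\Phi\|_2\ge c\,n^{-k}u\,b_i/d_{i,k+1}.$$

*Step 2: the random knots find these pieces.* A point $t$ lies in at most $2k+2$ of the intervals $I_i$. Indeed, among those with $z_i\le t$, the leftmost contains all the other centers, so there are at most $k+1$ of them. The same holds on the other side. Consequently
$$\|\Phi(t)\|_2\ge\varphi(t):=c\,n^{-k}u\sum_i\frac{b_i}{d_{i,k+1}}\mathbb 1_{E_i}(t).$$
If $b_i\ne0$, then $d_{i,k+1}\ge V_i>u$. Hence $\varphi\le Cn^{-k}$, while $\mathbb E\varphi(T_1)=cn^{-k-1}uB\ge cn^{-k}u^2$.

By Chebyshev's inequality, $J^{-1}\sum_a\varphi(T_a)$ is at least half its mean, except with probability $C/(Ju^2)\le\delta u$. On this event $\mathbf Ag(\mathbf z)=\sum_a\xi_a\mathbf f_a$, where the vectors $\mathbf f_a$ depend only on the $T_a$ and
$$\Theta:=\sum_a\|\mathbf f_a\|_2\ge c\,\omega uB/\Lambda .$$

*Step 3: Cauchy coefficients prevent cancellation.* Write $\xi_a=G_a/|G_a'|$ with independent standard normal variables. Given the $T_a$ and $G_a'$, the vector $\mathbf Y=\sum_a\xi_a\mathbf f_a$ is centered Gaussian, with total variance $Q=\sum_a\|\mathbf f_a\|_2^2/G_a'^2$.

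Diagonalizing its covariance gives $\mathbb Ee^{-x\|\mathbf Y+\mathbf v\|_2^2}\le(1+2xQ)^{-1/2}$ for $x>0$. The choice $x=1/(2y^2)$ bounds the conditional probability of $\|\mathbf Y+\mathbf v\|_2\le y$ by $y\sqrt{e/Q}$.

Since $\mathbb Ee^{-x/G_1^2}=e^{-\sqrt{2x}}$, the variable $Q$ has the law of $\Theta^2/G_1^2$. Averaging over $Q$ bounds the probability by $2y/\Theta$, which proves (ii). ∎

### C.3 Completion of the proofs

For Theorem 2.3, take $u=\rho^{-2/3}$. Then $nu\ge1$, $\Lambda\le\log(e\rho)$, and (10) holds. Draw $g_0$ from Lemma C.2, independently of everything else.

*Proof of Theorem 2.3(i).* Draw $\boldsymbol\beta^0$ uniformly from $[0,T]^s$. Fix a coordinate $j$. Let $\mathbf a'$ be the $j$th row of $\mathbf A$ and $\mathbf X_j$ the $j$th column of $\mathbf X$. Given $(\mathbf X,\mathbf z)$, the error $\Delta_j=\hat\beta_j-\beta_j^0$ is the sum of
$$(\mathbf a'\mathbf X_j-1)\beta_j^0,\qquad\mathbf a'\boldsymbol\varepsilon,\qquad\mathbf a'g_0(\mathbf z),$$
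and a remainder. These four terms are conditionally independent.

Let $\mathcal I=\{i:V_i\le u\text{ or }|x_{ij}|>2\sqrt\Lambda\}$. Lemma C.1 and the Gaussian tail bound give $\mathbb E\sum_{i\in\mathcal I}x_{ij}^2\le CnF(u)$. With probability at least $1-\delta$, this sum is at most $N:=CnF(u)\ge nu$. On that event we bound the conditional probability of $|\Delta_j|\le y$ in three cases.

1. If $\mathbf a'\mathbf X_j\le1/2$, the first term bounds it by $4y/T$.

2. If $\|\mathbf a\|_2^2\ge1/(256\Lambda N)$, the second term bounds it by $16y\sqrt{\Lambda N}/\sigma$.

3. Otherwise $|\sum_{i\in\mathcal I}a_ix_{ij}|\le1/16$, so $\sum_{i\notin\mathcal I}|a_i|\ge1/(8\sqrt\Lambda)$. Put $K=16\sqrt\Lambda N$ and $b_i=\min(1,K|a_i|)\mathbb 1\{i\notin\mathcal I\}$. Since $\min(1,x)\ge x-x^2$, we have $B\ge2N-N=N$. Lemma C.2, applied to the matrix $K\mathbf a'$, bounds the probability by $Cy\Lambda^{3/2}/(\omega u)+\delta$.

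Take $y^2=c\sigma^2/(nu\Lambda^{k+3})$ and $T=4y/\delta$. By (10), $\mathbb P(|\Delta_j|\le y)\le3\delta$ for every $j$. By Markov's inequality, with probability at least $1-6\delta$, at least half of the coordinates have $|\Delta_j|>y$. Then $\|\boldsymbol\Delta\|_2^2\ge sy^2/2$, as required. ∎

*Proof of Theorem 2.3(ii).* For smoothing splines, $\mathbf W=2n\gamma\Omega(\mathbf I+2n\gamma\Omega)^{-1}$, where the penalty matrix $\Omega$ depends only on $\mathbf z$ and $\kappa$. Let its eigenvalues be $\nu_1\ge\nu_2\ge\cdots\ge0$. Rescale $\mathbf W$ to have operator norm one, which only changes the meaning of $\lambda$. Its eigenvalues become
$$w_j=\frac{\nu_j(1+2n\gamma\nu_1)}{\nu_1(1+2n\gamma\nu_j)},\qquad1=w_1\ge w_2\ge\cdots\ge0 .$$
Each $w_j$ is nondecreasing in $\gamma$, and the eigenvectors do not depend on $\gamma$. This is the ordered structure of Kneip (1994). A single matrix $\mathbf W(\mathbf z)$ trivially has it too. Let $\Pi_j$ be the projection onto the first $j$ eigenvectors.

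*Step 1: a lower bound on $\|\mathbf W\boldsymbol\eta\|_2$ for every $\gamma$.* Given $(\mathbf z,g_0)$, a Chernoff bound gives $\mathbb P(\|\Pi_j\boldsymbol\eta\|_2^2\le c\sigma^2j)\le(ec)^{j/2}$. For small $c$, with probability at least $1-\delta$,
$$\|\Pi_j\boldsymbol\eta\|_2\ge c\sigma\sqrt j\qquad(1\le j\le n). \tag{11}$$

Let $N=\lceil CnF(u)\rceil\ge2nu$. By Lemma C.1, with probability at least $1-\delta$, at most $N/2$ indices have $V_i\le u$. For $j\ge N$, the numbers $b_i=\|\Pi_j\mathbf e_i\|_2^2\,\mathbb 1\{V_i>u\}$ then sum to at least $j/2$.

Apply Lemma C.2 with $\mathbf A=\Pi_j$, $\mathbf v=\Pi_j\boldsymbol\varepsilon$ and $t=c/\Lambda$, for the at most $2\Lambda$ values $j=N,2N,4N,\dots$ not exceeding $n$. Note that $u\Lambda\le1$ and that $\|\Pi_j\boldsymbol\eta\|_2$ is nondecreasing in $j$. Outside an event of probability $3\delta$,
$$\|\Pi_j\boldsymbol\eta\|_2\ge c\,\omega uj/\Lambda^2\qquad(N\le j\le n). \tag{12}$$

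For every $\gamma$ and $j$ we have $w_j\|\Pi_j\boldsymbol\eta\|_2\le\|\mathbf W\boldsymbol\eta\|_2$. Sum the resulting bounds on $w_j$, using (11) for $j<N$ and (12) for $j\ge N$. With (10) and $w_1=1$, this gives
$$\operatorname{tr}\mathbf W+m\le C\|\mathbf W\boldsymbol\eta\|_2\Big(\frac{m+\sqrt N}\sigma+\frac{\Lambda^3}{\omega u}\Big)\le C\|\mathbf W\boldsymbol\eta\|_2\,\frac{m+\sqrt{nu\Lambda^{k+6}}}{\sigma}. \tag{13}$$

*Step 2: two properties of $\mathbf X$.* Let $S=\{1,\dots,s\}$. Let $\mathcal B$ consist of the vectors that equal $-1$ on $S$, have exactly $s$ entries $\pm1$ outside $S$, and vanish elsewhere. They satisfy $\|\mathbf b\|_*\le4\sqrt s$. Put $\Psi(\mathbf w)=\max_{\mathbf b\in\mathcal B}\mathbf b'\mathbf w$.

The function $\Psi$ is $\sqrt{2s}$-Lipschitz. At a standard Gaussian vector its mean is at least $c\sqrt{sm}$. To see this, take the largest absolute entry in each of $s$ disjoint groups of size $\lfloor(p-s)/s\rfloor$ outside $S$.

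Condition on $(\mathbf z,\boldsymbol\eta)$. For a fixed $\mathbf W$, Theorem D.3 and (8) show that, with probability at least $1-2e^{-cm}$,
$$\|\mathbf W^{1/2}\mathbf X\mathbf v\|_2^2\le C(\operatorname{tr}\mathbf W+m)\|\mathbf v\|_*^2\ \text{ for all }\mathbf v,\qquad\Psi(\mathbf X'\mathbf W\boldsymbol\eta)\ge c\sqrt{sm}\,\|\mathbf W\boldsymbol\eta\|_2. \tag{14}$$

We next make (14) uniform in $\gamma$. By monotonicity, the operator distance between two members of the family is at most the difference of their traces. So the family has an $n^{-(k+4)}$-net, in both trace and operator norm, with at most $n^{k+5}$ members. Because $m\ge C\log n$, (14) holds on this net and for $\mathbf W=\mathbf I$, with probability at least $1-\delta$.

Passing from a net point to a nearby $\mathbf W$ changes either side of the first inequality by at most $C\|\mathbf v\|_*^2$. For the second, Lemma C.2(i) and $\rho\le n^{3/2}$ give $\|\boldsymbol\eta\|_2\le C\sigma n^{k+5/2}$, except with probability $2\delta$. Either side therefore changes by at most
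$$C\sqrt{sn}\;n^{-(k+4)}\|\boldsymbol\eta\|_2\le C\sigma\sqrt s/n .$$
This is negligible, since (11) gives $\|\mathbf W\boldsymbol\eta\|_2\ge c\sigma$. After adjusting constants, (14) holds for every $\gamma$.

*Step 3: the optimality conditions.* Let $\boldsymbol\beta^0$ equal $\sigma$ on $S$ and zero elsewhere. Take any $(\lambda,\gamma)$ and any minimizer, with error $\boldsymbol\Delta$. If $\|\boldsymbol\Delta\|_*\ge\sigma$, the claim holds.

Otherwise $\hat\beta_j>0$ on $S$. The entries of $\mathbf X'\mathbf W(\boldsymbol\eta-\mathbf X\boldsymbol\Delta)$ then equal $n\lambda$ on $S$, and they are at most $n\lambda$ in absolute value elsewhere. The inner product of this vector with any $\mathbf b\in\mathcal B$ is therefore nonpositive. By (14) and the Cauchy–Schwarz inequality,
$$c\sqrt{sm}\,\|\mathbf W\boldsymbol\eta\|_2\le\max_{\mathbf b\in\mathcal B}\mathbf b'\mathbf X'\mathbf W\mathbf X\boldsymbol\Delta\le C\sqrt s\,(\operatorname{tr}\mathbf W+m)\|\boldsymbol\Delta\|_* .$$
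Together with (13), this gives
$$\|\boldsymbol\Delta\|_*\ge\frac{c\,\sigma\sqrt m}{m+\sqrt{nu\Lambda^{k+6}}},$$
which is the assertion. ∎

*Proof of Theorem 2.4(i).* Put $u=1/\bar\rho$. Let $G$ be the centered stationary Gaussian process on $\mathbb R$ with spectral density $(2\pi)^{-1}(1+x^{2k+4})^{-1}$. Its reproducing kernel norm is $\|f\|_{\mathcal H}^2=\int f^2+\int(f^{(k+2)})^2$, and $\mathbb E\,G^{(k+1)}(0)^2<\infty$.

Take $g_0(t)=c\,\omega G(nt)$, independently of everything else. For small $c$, Markov's inequality puts $g_0$ in the Sobolev ball with probability at least $1-\delta$. Given $\mathbf z$, the vector $\boldsymbol\eta$ is centered Gaussian. Call its covariance $\Sigma$.

Fix $i$ and write $d=d_{i,k+2}$. Let $\chi$ be smooth and supported in $(-1,1)$, with $\chi(0)=1$. Define
$$f(t)=\chi\Big(\frac{t-nz_i}d\Big)\prod_{j\ne i:\ n|z_j-z_i|<d}\frac{t-nz_j}d .$$
The product has at most $k+1$ factors. We have $f(nz_j)=0$ for $j\ne i$, $|f(nz_i)|=V_id^{-(k+1)}$, and $\|f\|_{\mathcal H}^2\le Cd^{-(2k+3)}$.

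By the reproducing property, for any coefficients $\alpha_j$,
$$\operatorname{Var}\Big(G(nz_i)-\sum_{j\ne i}\alpha_jG(nz_j)\Big)\ge\frac{f(nz_i)^2}{\|f\|_{\mathcal H}^2}\ge cU_i^2 .$$
The entry $(\Sigma^{-1})_{ii}$ is the reciprocal of the conditional variance of $\eta_i$ given the other entries. Hence $(\Sigma^{-1})_{ii}\le(\sigma^2+c\omega^2U_i^2)^{-1}$.

If $\bar\rho>1$, then $\omega=\sigma/u$. Lemma C.1 and the inequality $F(ut)\le\max(1,t)F(u)$ give
$$\mathbb E(\Sigma^{-1})_{ii}\le\frac C{\sigma^2}\int_0^\infty\mathbb P(U_i\le ut)\frac{2t\,dt}{(1+t^2)^2}\le\frac{CF(u)}{\sigma^2}.$$
If $\bar\rho=1$, the final bound is immediate.

Let $P_{\boldsymbol\beta}$ be the law of the data after averaging over $g_0$. Since $\mathbf X$ is standard Gaussian and independent of $\mathbf z$,
$$\mathrm{KL}(P_{\boldsymbol\beta},P_{\mathbf 0})=\tfrac12\|\boldsymbol\beta\|_2^2\;\mathbb E\operatorname{tr}\Sigma^{-1}\le\frac{CnF(u)}{\sigma^2}\|\boldsymbol\beta\|_2^2 .$$

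The unit ball contains a $c$-separated set of $s$-sparse vectors whose log-cardinality is at least $\max(cm,\delta^{-1}\log2)$. For large $m$ this is Theorem D.4. For bounded $m$, use equally spaced multiples of $\mathbf e_1$.

Scale this set by $y$, where $y^2=c'\sigma^2m/(nF(u))$ and $c'$ is small. By Fano's inequality, the average probability that an estimator falls within $cy/3$ of the true element is at most $2\delta$. Finally, $F(u)\le\log^k(e\bar\rho)/\bar\rho$. ∎

## Appendix D Reference materials for proofs

**Theorem D.1** (de Boor, 2001, Chapter IX). *For strictly increasing points $t_i$, let $B_i(v)$ be $t_{i+k+1}-t_i$ times the divided difference of $(\cdot-v)_+^k$ at $t_i,\dots,t_{i+k+1}$. Then $B_i\ge0$, $B_i$ vanishes outside $[t_i,t_{i+k+1}]$, and $\sum_iB_i\le1$.*

**Theorem D.2** (Second-order Stein formula; Bellec and Zhang, 2021). *If $\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ and $f:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then*
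$$\mathbb E\big(\boldsymbol\varepsilon'f(\boldsymbol\varepsilon)-\sigma^2\operatorname{div}f(\boldsymbol\varepsilon)\big)^2=\sigma^2\,\mathbb E\|f(\boldsymbol\varepsilon)\|_2^2+\sigma^4\,\mathbb E\operatorname{tr}\big\{(\nabla f(\boldsymbol\varepsilon))^2\big\}.$$

**Theorem D.3** (Chevet's inequality and Gaussian concentration; Vershynin, 2018, Sections 8.7 and 5.2). *Let $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf G\in\mathbb R^p$ have independent standard normal entries. For a fixed matrix $\mathbf A$ and a symmetric subset $\mathcal T$ of the Euclidean unit ball,*
$$\mathbb E\sup_{\mathbf v\in\mathcal T}\|\mathbf A\mathbf X\mathbf v\|_2\le C\Big(\|\mathbf A\|_F+\|\mathbf A\|_{\rm op}\,\mathbb E\sup_{\mathbf v\in\mathcal T}\mathbf G'\mathbf v\Big).$$
*A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-ct^2/K^2}$. Here $c$ and $C$ are absolute.*

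**Theorem D.4** (Varshamov–Gilbert; Massart, 2007, Lemmas 4.7 and 4.10). *There is an absolute $c>0$ such that, for $1\le s\le p$, the Euclidean unit ball of $\mathbb R^p$ contains at least $e^{cm}$ vectors that are $s$-sparse and pairwise at distance at least $c$.*
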